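\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ub}{\overline{u}}
\newcommand{\pb}{\overline{p}}
\newcommand{\qb}{\overline{q}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Near-Minimax Edge Recovery for Multichannel Cartoons\\ by Color Bregman TV}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The color Bregman iteration of Moeller, Brinkmann, Burger and Seybold couples $M$ image channels by averaging their total variation (TV) subgradients. We determine what this coupling gains in denoising, for Gaussian noise of level $\sigma$ on a periodic planar grid. Consider a piecewise constant image with regularly shaped regions, $R$ regions and junctions, and $L$ edge pixels. If its edges point in the same direction in all channels, then $\lceil\sqrt M\rceil$ iterations reduce the expected total variation of the error to $\sigma(R+L/\sqrt M)$ per channel, up to logarithmic factors. A randomized variant, with weights computed from local rank correlations, converges linearly and attains this bound for arbitrary edge directions. On the class of such images with given $R$, the rate is minimax optimal up to logarithms. On the same class we prove lower bounds that do not decrease with $M$ for every channel-by-channel method and for least squares with any vectorial TV penalty, even when the parameter is chosen by an oracle. The analysis of the original iteration rests on an estimate for its last iterate that is valid for general inverse problems. We also show that this iteration can cycle when the channels have different forward operators.
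\end{abstract}

\noindent\textbf{AMS:} 68U10, 62G05, 62C20, 65J22

\section{Introduction}

Total variation regularization \cite{ROF} is a standard way of restoring images with sharp edges. If an image has $M$ channels, its edges usually lie at the same places in all of them, and one would like each channel to benefit from the others. The established approach builds this into the regularizer. From noisy data $f$ one computes
\begin{equation}\label{eq:vtv}
u^\alpha=\arg\min_u \frac12\norm{u-f}^2+\alpha J_\Phi(u),\qquad J_\Phi(u)=\sum_x\Phi(\nabla u(x)),
\end{equation}
where $\Phi$ is a seminorm on $2\times M$ matrices. Many such vectorial total variations have been proposed, based for instance on the Frobenius norm \cite{BC}, the spectral norm \cite{GSC}, luminance and chrominance \cite{CM}, or collaborative norms \cite{DMSC}.

Moeller, Brinkmann, Burger and Seybold \cite{MBBS} took a different route. They keep the scalar total variation $J$ and let the channels exchange subgradients in the Bregman iteration of Osher et al.\ \cite{OBGXY}. With forward operators $K_i$, equal weights and $p^0=0$, their scheme is
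\begin{equation}\label{eq:original}
\begin{aligned}
u_i^k&\in\arg\min_{u}\ \frac\lambda2\norm{K_iu-f_i}^2+J(u)-\frac1M\sum_{j}\ip{p_j^{k-1}}{u},\\
p_i^k&=\frac1M\sum_jp_j^{k-1}+\lambda K_i^*(f_i-K_iu_i^k).
\end{aligned}
\end{equation}
In their denoising experiments it outperformed both vectorial TV and separate Bregman iterations. Their theory establishes convergence for clean data, but it does not explain this advantage. We therefore ask how much is gained by exchanging subgradients, whether a better $\Phi$ could gain as much, and whether the edges have to point in the same direction.

We answer these questions for Gaussian denoising of \emph{regular cartoons}. These are piecewise constant images on a periodic grid of $n$ pixels whose regions satisfy discrete versions of properties of Lipschitz domains. The jumps may have any size and may differ from channel to channel. We measure the quality of the edges by the total variation of the error, averaged over the channels. On regular cartoons with at most $R$ regions and junctions, the worst-case expected errors are as follows, up to constants and logarithmic factors.
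\begin{center}
\begin{tabular}{ll}
Method & Error\\ \hline\hline
Any estimator & $\geq\sigma(R+\sqrt{Rn/M})$\\
Color Bregman, equal weights, for common edge directions & $\leq\sigma(R+\sqrt{Rn/M})$\\
Color Bregman, rank weights, for arbitrary edge directions & $\leq\sigma(R+\sqrt{Rn/M})$\\
Any channel-by-channel estimator & $\geq\sigma\sqrt{Rn}$\\
Vectorial TV \eqref{eq:vtv}, any $\Phi$, best $\alpha$ & $\geq\sigma\sqrt{Rn}$
\end{tabular}
\end{center}
For $M\le n/R$, exchanging subgradients thus gains the largest possible factor $\sqrt M$, up to logarithms, while the choice of $\Phi$ gains no power of $M$. The gap of $\sqrt M$ between the methods also holds for the squared error. These statements concern many channels, as in spectral imaging. For $M=3$ the constants and logarithms hide the gain.

Error estimates for variational methods and Bregman iterations go back to \cite{BO,BRH}, and \cite{HHK} gives rates for coupled regularizers with a fixed number of channels. For gray-scale cartoons with $L$ edge pixels, H\"utter and Rigollet \cite{HR} proved that TV denoising has squared error $O(\sigma^2L\log^2n)$. We use their way of bounding the noise. In sparse regression a shared support improves the error bounds by a logarithmic factor \cite{LPGT}, and change points shared by many one-dimensional signals are studied in \cite{VB,WS}. We know of no earlier error bound for \eqref{eq:original} that improves with $M$, and of no lower bound covering all $\Phi$. To allow opposite edge directions, \cite{MBBS,RBB} use infimal convolutions of Bregman distances and leave the convergence of that scheme open. Our rank weights provide a different scheme for the same purpose. Both papers also leave open the convergence of \eqref{eq:original} for different $K_i$, to which we give a counterexample.

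Section \ref{sec:idea} explains the mechanism on a single jump, and Section \ref{sec:cartoons} introduces the image model. The iterations and the main theorems are stated in Section \ref{sec:schemes}. Section \ref{sec:analysis} proves the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:conclusions} lists open questions. We use the following conventions.
\begin{itemize}
\item Subscripts $i,j$ refer to channels and superscripts $k$ to iterations. For a multichannel image, $J(u)=\sum_iJ(u_i)$, and norms and scalar products run over all channels.
\item $w_A$ is the mean of $w$ over a set $A$, taken in each channel. The orthogonal projection $\Pi$ replaces every channel by the average of all channels.
\item Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the regularity parameter $\tau$ defined below.
\end{itemize}

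\section{The Mechanism in Brief: A Single Jump}\label{sec:idea}

This section is heuristic and is not used in the proofs. Let $f_i\in\R$ be a noisy measurement of one jump in channel $i$, and let $J=|\cdot|$. If $\tilde p$ is the current average of the subgradients, then \eqref{eq:original} applies soft thresholding at level $1/\lambda$ to $f_i+\tilde p/\lambda$. To remove the noise of a single channel, $1/\lambda$ must be somewhat larger than $\sigma$. The first iterate therefore loses all jumps below this size and shortens the others by $1/\lambda$.

As long as the iterates vanish, $\tilde p$ equals $k\lambda$ times the mean of the $f_i$ after $k$ steps. Without a jump, this mean is of order $\sigma/\sqrt M$, so about $\sqrt M$ steps can be taken before the noise returns. With a jump of mean height well above $\sigma/\sqrt M$, the same number of steps drives $\tilde p$ towards $\pm1$, which switches off the penalty. The noise is thus thresholded at level $\sigma$, while the bias is only of order $\sigma/\sqrt M$.

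The reason is that the subgradients at an edge form the vector $\pm(1,\dots,1)$, whatever the heights of the jumps. If the edge directions differ, they form another sign vector $s$. This vector is constant along the interface of two regions, so it can be estimated from local averages. One can then couple the channels through $ss^T$.

\section{Cartoon Images}\label{sec:cartoons}

Let $\Omega=(\Z/N\Z)^2$, where $N\ge32$ is a power of two, and put $n=N^2$. The forward difference gradient $\nabla w(x)$ depends on the \emph{stencil} $T(x)=\{x,x+(1,0),x+(0,1)\}$. We set $J(w)=\sum_x|\nabla w(x)|$, where $|\cdot|$ is either the Euclidean norm or the $\ell^1$ norm. Hence both isotropic and anisotropic TV are covered. Subgradients of $J$ have entries in $[-4,4]$, and multichannel images satisfy
\begin{equation}\label{eq:crude}
J(w)\le4\norm{w}_1\le4\sqrt{nM}\,\norm w .
\end{equation}
The data are $f=\ub+\xi$, where $\xi$ has independent $N(0,\sigma^2)$ entries.

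\subsection{Regular Partitions}

For $A\subset\Omega$ put $J_A(w)=\sum_{T(x)\subset A}|\nabla w(x)|$. Let $\tau\ge4$. We call $A$ \emph{$\tau$-regular} if it contains a dyadic square $Q_A$, of side length $\rho_A$, such that
\begin{equation}\label{eq:regular}
\operatorname{diam}A\le\tau\rho_A,\qquad J(1_A)\le\tau\rho_A,\qquad J\big((w-w_A)1_A\big)\le\tau J_A(w)\quad\text{for all }w .
\end{equation}
Distances are taken in the maximum norm. Single pixels are regular. The last condition is a trace inequality, and the next lemma shows that it holds for digitized Lipschitz domains, even if their outline is rough on the pixel scale.

\begin{lemma}\label{lem:lipschitz}
Let $O\subset\R^2$ be a bounded connected Lipschitz domain, $O'$ a translate of $rO$ with $r\ge1$, and $B$ the set of lattice points within distance $2$ of $O'$. Suppose that $A\subset\Z^2$ projects injectively to $\Omega$, that $T(x)\subset A$ for all $x\in B$, and that every pixel of $A$ is joined to $B$ by a chain of at most $m$ successively overlapping stencils contained in $A$. Then $A$ is $\tau$-regular, with $\tau$ depending only on $O$ and $m$.
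\end{lemma}
\begin{proof}
Here constants depend on $O$ and $m$. Let $\partial A$ consist of the pixels of $A$ that lie in a stencil not contained in $A$. They are within distance $C$ of $\partial O'$, so $J(1_A)\le Cr$. Also $\operatorname{diam}A\le Cr$, and $A$ contains a dyadic square of side at least $cr$.

The vertices of every unit square meeting $\overline{O'}$ lie in $B$. The bilinear interpolant $\tilde w$ of $w$ therefore satisfies $\int_{O'}|\nabla\tilde w|\le CJ_A(w)$. Let $b$ be its mean on $O'$. The Poincar\'e and trace inequalities in $W^{1,1}(O)$ (cf.\ \cite{EG}) give, after scaling,
\[
\frac1r\int_{O'}|\tilde w-b|+\int_{\partial O'}|\tilde w-b|\le CJ_A(w).
\]
Following the chain from $y\in A$, we find a subset of $O'$ of area at least $c$, within distance $C$ of $y$, on which $|\tilde w-w(y)|\le C\sum|\nabla w(x)|$. The sum runs over the stencils in $A$ within distance $C$ of $y$. If $y\in\partial A$, the same holds on an arc of $\partial O'$ of length at least $c$. These sets have bounded overlap, so
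\[
\frac1r\sum_{y\in A}|w(y)-b|+\sum_{y\in\partial A}|w(y)-b|\le CJ_A(w).
\]
The second sum yields $J((w-b)1_A)\le CJ_A(w)$, and the first yields $|w_A-b|J(1_A)\le CJ_A(w)$.
\end{proof}

A \emph{$\tau$-regular cartoon} is a multichannel image $v$ together with a partition of $\Omega$ into $\tau$-regular regions on which $v$ is constant. Neighboring regions may have equal values in some or all channels. We call $x$ an \emph{edge pixel} if $T(x)$ meets at least two regions, a \emph{simple} edge pixel if it meets exactly two, and a \emph{junction} if it meets three. We write
\[
L=\#\{\text{edge pixels}\},\qquad R=\#\{\text{regions}\}+\#\{\text{junctions}\}.
\]
Since $\rho_A^2\le|A|$, we have
\begin{equation}\label{eq:L}
L\le\sum_AJ(1_A)\le\tau\sqrt{Rn}.
\end{equation}
At a simple edge pixel $x\in A$ whose stencil meets a second region $A'$,
\begin{equation}\label{eq:jump}
\nabla v_i(x)=(v_{A'}-v_A)_i\,\nabla1_{A'}(x).
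\end{equation}
The cartoon is \emph{aligned} if none of these jump vectors $v_{A'}-v_A\in\R^M$ has two entries of opposite sign. This holds whenever the channels have a common subgradient, which is the hypothesis of \cite{MBBS}. Indeed, a common subgradient implies $J(v_i+v_j)=J(v_i)+J(v_j)$.

\subsection{Bregman Distance and Edge Error}

For denoising we always use the parameter and the loss
\begin{equation}\label{eq:lambda}
\lambda=\frac1{C_1\tau\sigma\ell},\quad \ell=\log(nM),\qquad
\mathcal E(u)=\frac1M\Big(J(u-\ub)+\lambda\norm{u-\ub}^2\Big),
\end{equation}
where the absolute constant $C_1\ge1$ is fixed in Lemma \ref{lem:noise}. Given a regular cartoon $v$, let $Pw=\sum_Aw_A1_A$, and let $J_0(w)=\sum_{i,A}J_A(w_i)$ be the variation inside its regions. By \eqref{eq:regular} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:P}
J(w-Pw)\le\tau J_0(w),\qquad J(Pw)\le\tau\sqrt{RM}\,\norm w .
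\end{equation}

We construct an approximate subgradient $\pb=\nabla^*g$ at $v$, from sign vectors $s(x)\in\{-1,0,1\}^M$ that will be chosen later. Off the edge pixels put $g_i(x)=0$. At a simple edge pixel put $g_i(x)=s_i(x)z(x)$, where $z(x)$ is a subgradient of $|\cdot|$ at $\nabla1_{A'}(x)$. At a junction let $g_i(x)$ be a subgradient of $|\cdot|$ at $\nabla v_i(x)$. Define
\[
D(u)=J(u)-\ip{\pb}{u},\qquad \varepsilon=D(\ub).
\]
If $\varepsilon=0$, then $D$ is a Bregman distance to $\ub$.

\begin{lemma}\label{lem:D}
For every $u$ and $e=u-\ub$,
\begin{gather}
J_0(e)\le D(u)+\varepsilon,\qquad \varepsilon\le D(v)+2J(\ub-v),\label{eq:D1}\\
M\mathcal E(u)\le C\big(D(u)+\lambda\norm e^2+\varepsilon+RM/\lambda\big).\label{eq:D2}
\end{gather}
\end{lemma}
\begin{proof}
Each term $|\nabla u_i(x)|-g_i(x)\cdot\nabla u_i(x)$ of $D(u)$ is nonnegative, and $g$ vanishes inside the regions. Hence $J_0\le D\le2J$. As $J_0$ is a seminorm and $D$ is subadditive, \eqref{eq:D1} follows. Combining it with \eqref{eq:P} and Young's inequality gives \eqref{eq:D2}.
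\end{proof}

The noise is controlled by the argument of \cite{HR}.

\begin{lemma}\label{lem:noise}
Let each channel of $\zeta$ be a centered Gaussian vector with covariance at most $8\sigma^2I$. Then $\E\norm{P\zeta}^2\le8\sigma^2RM$. If $C_1$ is large enough, then with probability at least $1-n^{-2}$,
\[
\lambda|\ip{\zeta-P\zeta}{w}|\le\tfrac18J_0(w)\qquad\text{for all }w .
\]
\end{lemma}
\begin{proof}
The first claim holds because $P$ has rank at most $R$ in each channel. Let $\nabla^+$ be the pseudoinverse of $\nabla$. The channels of $w-Pw$ have mean zero, so by \eqref{eq:P}
\[
|\ip{\zeta-P\zeta}{w}|=|\ip{(\nabla^+)^*\zeta}{\nabla(w-Pw)}|\le\sqrt2\,\tau\norm{(\nabla^+)^*\zeta}_\infty J_0(w).
\]
The eigenvalues of $\nabla^*\nabla$ are $\mu(\omega)=4\sin^2(\pi\omega_1/N)+4\sin^2(\pi\omega_2/N)\ge16(\omega_1^2+\omega_2^2)/n$ for integers $\omega_1,\omega_2\in(-N/2,N/2]$. By Parseval's identity, each of the $2nM$ entries of $(\nabla^+)^*\zeta$ has variance at most $8\sigma^2n^{-1}\sum_{\omega\ne0}\mu(\omega)^{-1}\le C\sigma^2\log n$. A union bound gives $\norm{(\nabla^+)^*\zeta}_\infty\le C\sigma\ell$ with the stated probability and an absolute constant $C$.
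\end{proof}

\section{Iteration Schemes and Error Bounds}\label{sec:schemes}

\subsection{Equal Weights and Rank Weights}

We use the primal-dual form of \cite[Section 4.3]{MBBS}. With $Ku=(K_iu_i)_i$, a linear operator $W$ and $q^0=0$, it reads
\begin{equation}\label{eq:iteration}
q^k=Wq^{k-1}+\lambda(f-Ku^k),\qquad K^*q^k\in\partial J(u^k).
\end{equation}
For $K=I$, one step consists of $M$ scalar TV denoising problems with data $f+Wq^{k-1}/\lambda$. If all $K_i$ coincide and $W=\Pi$, then \eqref{eq:iteration} is the original scheme \eqref{eq:original}.

For arbitrary edge directions we compute $W$ from the data. Data-dependent weights with $0\le W\le I$ were suggested, for a different purpose, in \cite[Section 7]{MBBS}. We first apply a standard splitting device (cf.\ \cite{Nem}). Draw an independent copy $\tilde\xi$ of the noise and put $f'=f+\tilde\xi$ and $f''=f-\tilde\xi$. The noises $\xi'=f'-\ub$ and $\xi''=f''-\ub$ are independent, with entries of variance $2\sigma^2$.

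For a pixel $y$, let $\mathcal Q(y)$ be the set of dyadic squares whose distance from $y$ is at most $\tau+1$ times their side length. It has at most $C\ell$ elements. Define
\begin{equation}\label{eq:rank}
\begin{gathered}
s^{QQ'}=\operatorname{sign}(f'_{Q'}-f'_Q)\in\{-1,0,1\}^M,\qquad
G(y)=\frac1{|\mathcal Q(y)|^2}\sum_{Q,Q'\in\mathcal Q(y)}s^{QQ'}(s^{QQ'})^T,\\
S(y)=I+M^{-1/2}G(y),\qquad W(y)=I-S(y)^{-1}.
\end{gathered}
\end{equation}
Up to normalization, $G(y)$ is Kendall's rank correlation matrix of the channels, computed from local averages at all scales. The \emph{rank-weighted iteration} is \eqref{eq:iteration} with $K=I$, data $f''$, and $W$ acting pixel by pixel. Its weights may be negative.

\subsection{Main Results}

The upper bound applies to every image $\ub$. The cartoon $v$ serves only for comparison and is unknown to the algorithms, which use only $\sigma$ and $\tau$.

\begin{theorem}\label{thm:upper}
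Let $K=I$, let $\lambda$ be given by \eqref{eq:lambda}, let $\ub$ be arbitrary, and let $v$ be a $\tau$-regular cartoon with parameters $R$ and $L$.
\begin{itemize}
\item[(a)] If $v$ is aligned, then the iterate $k=\lceil\sqrt M\rceil$ of \eqref{eq:original} satisfies
\[
\E\,\mathcal E(u^k)\le C\left[\frac{J(\ub-v)}M+\sigma\ell\Big(R+\frac L{\sqrt M}\Big)\right].
\]
\item[(b)] The rank-weighted iteration converges linearly. Without any condition on the edge directions, its limit and all iterates with $k\ge(1+\sqrt M)\log n$ satisfy
\[
\E\,\mathcal E(u^k)\le C\left[\frac{J(\ub-v)}M+\sigma\ell\Big(R+\frac{\ell^2L}{\sqrt M}\Big)\right].
\]
\end{itemize}
\end{theorem}

Let $\mathcal C(R)$ be the class of $\tau$-regular cartoons that have at most $R$ regions and junctions in total and whose channels have a common subgradient.

\begin{theorem}\label{thm:lower}
There are absolute constants $\tau_0,R_0,c>0$ such that the following holds for $\tau\ge\tau_0$, $R_0\le R\le n$ and all $M$.
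\begin{itemize}
\item[(a)] For every estimator $\hat u$ there is $\ub\in\mathcal C(R)$ with
\[
\tfrac1M\E\,J(\hat u-\ub)\ge c\sigma\big(R+\sqrt{Rn/M}\big).
\]
\item[(b)] If each $\hat u_i$ depends on the data only through $f_i$, then
\[
\sup_{\ub\in\mathcal C(R)}\tfrac1M\E\,J(\hat u-\ub)\ge c\sigma\sqrt{Rn},\qquad
\sup_{\ub\in\mathcal C(R)}\tfrac1M\E\norm{\hat u-\ub}^2\ge c\sigma^2\sqrt{Rn}.
\]
\item[(c)] For every seminorm $\Phi$ there is $\ub\in\mathcal C(R)$ such that the minimizers of \eqref{eq:vtv} satisfy
\[
\tfrac1M\E\inf_{\alpha\ge0}J(u^\alpha-\ub)\ge c\sigma\sqrt{Rn},\qquad
\tfrac1M\E\inf_{\alpha\ge0}\norm{u^\alpha-\ub}^2\ge c\sigma^2\sqrt{Rn}.
\]
\end{itemize}
The estimators in (a) and (b) may be randomized.
\end{theorem}

Taking $v=\ub$ and using \eqref{eq:L} gives the table in the introduction. Theorem \ref{thm:upper} also bounds the squared error per channel by $\sigma^2(R+\sqrt{Rn/M})$, up to logarithms.

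\section{Error Analysis}\label{sec:analysis}

\subsection{An Estimate for the Last Iterate}

In this subsection $J$ is any seminorm on a Banach space, for instance the total variation on $BV$. The operator $K$ is bounded with values in a Hilbert space, and $f=K\ub+\xi$. We assume that the iterates \eqref{eq:iteration} exist; see \cite[Section 4.4]{MBBS} for conditions. Fix $\qb$ with $K^*\qb\in\partial J(0)$, and put $D(u)=J(u)-\ip{\qb}{Ku}\ge0$ and $\varepsilon=D(\ub)$.

The proof below uses dissipation estimates of the kind found in \cite{OBGXY,BRH} and \cite[Section 5.1]{MBBS}. They are combined so that only the part $W\xi$ of the noise accumulates.

\begin{theorem}\label{thm:last}
Let $W$ be an orthogonal projection, $t\ge1$ an integer and $\beta\ge0$. Suppose that for all $0\le k<t$ and all $u$, with $e=K(u-\ub)$,
\begin{equation}\label{eq:hyp}
\lambda|\ip\xi e|+\lambda k|\ip{W\xi}e|\le\tfrac14(D(u)+\varepsilon)+\lambda\beta\big(\norm e^2+k\norm{We}^2\big)^{1/2}.
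\end{equation}
Then, with an absolute constant $C$,
\[
D(u^t)+\lambda\norm{K(u^t-\ub)}^2\le C\Theta,\qquad
\Theta=\frac{\norm\qb^2}{\lambda t}+\frac{\norm{\qb-W\qb}^2}\lambda+\lambda\beta^2+\varepsilon .
\]
Condition \eqref{eq:hyp} always holds with $\beta^2=\norm\xi^2+t\norm{W\xi}^2$.
\end{theorem}
\begin{proof}
The last statement is the Cauchy--Schwarz inequality. Multiplying $f,\ub,u^k,\xi,\beta$ by $\lambda$, we may assume $\lambda=1$. Put $e^k=K(u^k-\ub)$, $D_k=D(u^k)$, $\gamma=\norm{\qb-W\qb}$, and
\begin{align*}
d_k&=J(\ub)-\ip{q^k}{K\ub}\ge0, & E_k&=d_k+\tfrac12\norm{e^k}^2,\\
m_k^2&=\norm{e^k}^2+(k-1)\norm{We^k}^2, & \nu_k&=|\ip\xi{e^k}|+(k-1)|\ip{W\xi}{e^k}| .
\end{align*}
By \eqref{eq:hyp},
\begin{equation}\label{eq:nu}
\nu_k\le\tfrac14(D_k+\varepsilon)+\beta m_k\qquad(1\le k\le t).
\end{equation}

\emph{Step 1: subtracting the accumulated noise.} Let $y^k=-W\qb-\sum_{j=1}^kWe^j$. Since $W^2=W$,
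\[
q^k-\qb=y^{k-1}+\xi+(k-1)W\xi-e^k-(\qb-W\qb).
\]
From $\ip{q^k}{Ku^k}=J(u^k)$ we get $\ip{q^k-\qb}{e^k}=D_k+d_k-\varepsilon$. Hence
\begin{equation}\label{eq:step}
D_k+d_k+\norm{e^k}^2\le\ip{y^{k-1}}{We^k}+\varepsilon+\nu_k+\gamma m_k .
\end{equation}
Moreover $2\ip{y^{k-1}}{We^k}=\norm{y^{k-1}}^2-\norm{y^k}^2+\norm{We^k}^2$. Summation gives, for $j\le t$,
\begin{equation}\label{eq:sum}
\tfrac12\norm{y^j}^2+\sum_{k=1}^j(D_k+E_k)\le\tfrac12\norm\qb^2+\sum_{k=1}^j(\varepsilon+\nu_k+\gamma m_k).
\end{equation}

\emph{Step 2: faster decay in the range of $W$.} For $k\ge2$, subtracting two consecutive updates gives
\begin{equation}\label{eq:diff}
(q^k-q^{k-1})+(e^k-e^{k-1})=W(\xi-e^{k-1}).
\end{equation}
Since $\ip{q^k-q^{k-1}}{Ku^k}\ge0$, we have $d_k-d_{k-1}\le\ip{q^k-q^{k-1}}{e^k}$. Pairing \eqref{eq:diff} with $e^k$ therefore yields
\[
E_k-E_{k-1}\le\ip{W(\xi-e^{k-1})}{e^k}-\tfrac12\norm{W(e^k-e^{k-1})}^2\le\ip{W\xi}{e^k}-\tfrac12\norm{We^k}^2 .
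\]
Multiply by $k-1$ and sum by parts. With sums over $1\le k\le t$, this gives
\[
\tfrac12\sum(k-1)\norm{We^k}^2\le\sum(E_k+\nu_k),\qquad\text{hence}\qquad
\tfrac14\sum m_k^2\le\sum\big(E_k+\tfrac12\nu_k\big).
\]
Together with \eqref{eq:sum} we obtain
\[
\sum\big(D_k+\tfrac14m_k^2\big)\le\tfrac12\norm\qb^2+\sum\big(\varepsilon+\tfrac32\nu_k+\gamma m_k\big).
\]
Now \eqref{eq:nu} and Young's inequality give the first of the following bounds, and \eqref{eq:sum} then gives the second:
\begin{equation}\label{eq:avg}
\sum(D_k+m_k^2+\nu_k)\le Ct\Theta,\qquad\norm{y^{t-1}}^2\le Ct\Theta .
\end{equation}

\emph{Step 3: the last iterate.} The two terms on the left of \eqref{eq:diff} have a nonnegative scalar product, because $\partial J$ is monotone. Thus
\[
\norm{W(\xi-e^k)}=\norm{W(q^k-q^{k-1})}\le\norm{W(\xi-e^{k-1})},
\]
and $a_k=\norm{We^k}^2-2\ip{W\xi}{e^k}$ is nonincreasing. By \eqref{eq:avg},
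\[
(t-1)a_t\le\frac2t\sum(k-1)a_k\le\frac2t\sum(m_k^2+2\nu_k)\le C\Theta,
\]
so $(t-1)\norm{We^t}^2\le C\Theta+2\nu_t$. We add this to \eqref{eq:step} for $k=t$. Using \eqref{eq:avg} and $\sqrt t\,\norm{We^t}\le m_t$, we find
\[
D_t+m_t^2\le C\Theta+C\sqrt\Theta\,m_t+3\nu_t\le C\Theta+C\sqrt\Theta\,m_t+\tfrac34D_t .
\]
This implies the assertion.
\end{proof}

For a single channel with noise level $\delta$, the classical rate under a source condition is $O(\delta)$ \cite{BO,BRH}. The color Bregman iteration improves it by $\sqrt M$. This applies, for example, to deblurring in the continuum.

\begin{corollary}\label{cor:inverse}
Let all $K_i$ equal $K_1$, and let $p_0=K_1^*q_0\in\partial J(\ub_i)$ for all $i$. Suppose $\E\norm{\xi_i}^2\le\delta^2$ and $\E\ip{\xi_i}{\xi_j}=0$ for $i\ne j$. Then the $M$-th iterate of \eqref{eq:original} with $\lambda=(\delta\sqrt M)^{-1}$ satisfies
\[
\frac1M\sum_i\E\big[J(u_i^M)-J(\ub_i)-\ip{p_0}{u_i^M-\ub_i}\big]\le C\big(1+\norm{q_0}^2\big)\frac\delta{\sqrt M}
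\]
with an absolute constant $C$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:last} with $W=\Pi$, $\qb=(q_0,\dots,q_0)$ and $t=M$. Then $\varepsilon=0$, $W\qb=\qb$, and $\E(\norm\xi^2+M\norm{\Pi\xi}^2)\le2M\delta^2$.
\end{proof}

\subsection{Common Edge Directions}

We return to denoising on the grid and first dispose of the exceptional events in Lemma \ref{lem:noise}. Since $\norm W\le1$ and the subgradients have entries in $[-4,4]$, every iterate of \eqref{eq:iteration} lies within $8\sqrt{nM}/\lambda$ of the data in the Euclidean norm. By \eqref{eq:crude} and $\lambda\sigma\le1$, it follows that $\E\,\mathcal E(u^k)^2\le Cn^2/\lambda^2$. An event of probability at most $2n^{-2}$ therefore contributes at most $C/\lambda\le C\sigma\ell R$ to $\E\,\mathcal E(u^k)$. The same holds for a limit of the iterates, so we may ignore such events.

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
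Since $v$ is aligned, we can choose $s(x)=\pm(1,\dots,1)$ so that $D(v)=0$. Then $\varepsilon\le2J(\ub-v)$. The field $g$ is supported on $L$ pixels and depends on the channel only at junctions. Hence
\[
\norm\pb^2\le CLM,\qquad\norm{\pb-\Pi\pb}^2\le CRM .
\]
Let $t=\lceil\sqrt M\rceil$. The channels of $t\Pi\xi$ have covariance $t^2\sigma^2M^{-1}I\le4\sigma^2I$, so Lemma \ref{lem:noise} applies to both $\xi$ and $t\Pi\xi$. Because $P$ and $\Pi$ commute, it gives for $k\le t$ and all $e$
\[
\lambda|\ip\xi e|+\lambda k|\ip{\Pi\xi}e|\le\tfrac14J_0(e)+\lambda\norm{P\xi}\norm e+\lambda k\norm{P\Pi\xi}\norm{\Pi e}.
\]
By \eqref{eq:D1}, condition \eqref{eq:hyp} holds with $\qb=\pb$ and $\beta^2=\norm{P\xi}^2+t\norm{P\Pi\xi}^2$. Here $\E\beta^2\le2\sigma^2RM$. Theorem \ref{thm:last} and \eqref{eq:D2} yield
\[
M\mathcal E(u^t)\le C\Big(\frac{LM}{\lambda t}+\frac{RM}\lambda+\lambda\beta^2+J(\ub-v)\Big).
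\]
Taking expectations proves the claim.
\end{proof}

\subsection{Arbitrary Edge Directions}

The matrices $G(y)$ in \eqref{eq:rank} are positive semidefinite with entries in $[-1,1]$. Hence $I\le S\le(1+\sqrt M)I$, and every row of $S(y)$ has Euclidean norm at most $2$.

\begin{lemma}\label{lem:limit}
The rank-weighted iteration converges to
\begin{equation}\label{eq:limit}
u^\infty=\arg\min_u\ \frac\lambda2\ip{S(u-f'')}{u-f''}+J(u),
\end{equation}
and $\lambda\norm{u^k-u^\infty}\le4\sqrt{nM}\exp(-k/(1+\sqrt M))$.
\end{lemma}
\begin{proof}
By \eqref{eq:iteration}, $q^k$ is the projection of $Wq^{k-1}+\lambda f''$ onto $\partial J(0)$, and $\lambda u^k$ is the remainder. Both maps are nonexpansive, and $\norm W\le1-(1+\sqrt M)^{-1}$. Thus $q^k$ converges to a fixed point $q$, and $\lambda\norm{u^k-u^\infty}\le\norm W^k\norm q$. The fixed point equation reads $q=\lambda S(f''-u^\infty)\in\partial J(u^\infty)$, which characterizes \eqref{eq:limit}.
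\end{proof}

In \eqref{eq:limit} the channels are coupled through the data term alone. This is why the limit is not subject to Theorem \ref{thm:lower}(c).

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
For $k\ge(1+\sqrt M)\log n$, Lemma \ref{lem:limit} and \eqref{eq:crude} give $\mathcal E(u^k)\le2\mathcal E(u^\infty)+C/\lambda$. It is therefore enough to treat $u=u^\infty$. At a simple edge pixel as in \eqref{eq:jump}, choose $s(x)=s^{Q_AQ_{A'}}$.

\emph{Step 1: the cost of wrong signs.} Let $\hat v=\sum_Af'_{Q_A}1_A$. The inequality $|a|-a\operatorname{sign}\hat a\le2|\hat a-a|$ gives $D(v)\le2J(\hat v-v)$. With $b=\ub-v$,
\[
\hat v-v=Pb+\sum_A(b_{Q_A}-b_A)1_A+\sum_A\xi'_{Q_A}1_A .
\]
By \eqref{eq:P}, $J(Pb)\le(1+\tau)J(b)$. For the second term we use the discrete Sobolev inequality $\norm w\le CJ(w)$, valid for scalar images with mean zero (cf.\ \cite{NW}). Applied to $w=(b_i-(b_i)_A)1_A$, it gives
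\[
|(b_i)_{Q_A}-(b_i)_A|\,J(1_A)\le\tau\norm w\le CJ_A(b_i).
\]
In the third term, each entry of $\xi'_{Q_A}$ has standard deviation $\sqrt2\sigma/\rho_A$, while $J(1_A)\le\tau\rho_A$. With \eqref{eq:D1} we conclude that
\begin{equation}\label{eq:eps}
\E\,\varepsilon\le C\big(J(\ub-v)+\sigma RM\big).
\end{equation}

\emph{Step 2: the size of $\pb$.} Let $x$ be a simple edge pixel and $y\in T(x)$. By \eqref{eq:regular}, both $Q_A$ and $Q_{A'}$ belong to $\mathcal Q(y)$. So $S(y)\ge I+\kappa ss^T$ for $s=s(x)$ and $\kappa=M^{-1/2}|\mathcal Q(y)|^{-2}$, and
\[
s^TS(y)^{-1}s\le\frac{s^Ts}{1+\kappa s^Ts}\le\frac1\kappa\le C\ell^2\sqrt M .
\]
The vector $\pb(y)\in\R^M$ is a sum of contributions from the three stencils containing $y$. A simple edge pixel $x$ contributes a bounded multiple of $s(x)$, and a junction contributes a vector with bounded entries. Therefore
\begin{equation}\label{eq:energy}
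\ip{S^{-1}\pb}\pb\le C\big(\ell^2L\sqrt M+RM\big).
\end{equation}

\emph{Step 3: the error.} Let $e=u-\ub$ and $\zeta=S\xi''$. The subgradient $q=\lambda(\zeta-Se)\in\partial J(u)$ satisfies $\ip{q-\pb}e\ge D(u)-\varepsilon$, that is,
\[
D(u)+\lambda\ip{Se}e\le\varepsilon+\lambda\ip\zeta e-\ip\pb e .
\]
Conditionally on $f'$, each channel of $\zeta$ has independent centered Gaussian entries of variance at most $8\sigma^2$. Lemma \ref{lem:noise} and \eqref{eq:D1} give $\lambda\ip\zeta e\le\frac18(D(u)+\varepsilon)+\lambda\norm{P\zeta}\norm e$. Also $|\ip\pb e|\le\frac\lambda2\ip{Se}e+\frac1{2\lambda}\ip{S^{-1}\pb}\pb$. Since $S\ge I$,
\[
D(u)+\lambda\norm e^2\le C\big(\varepsilon+\lambda\norm{P\zeta}^2+\lambda^{-1}\ip{S^{-1}\pb}\pb\big).
\]
Insert this into \eqref{eq:D2} and take expectations. The claim follows from \eqref{eq:eps}, \eqref{eq:energy} and $\E\norm{P\zeta}^2\le8\sigma^2RM$.
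\end{proof}

\subsection{Different Operators}

For different operators $K_i$, the convergence of \eqref{eq:original} was left open in \cite[Section 7]{MBBS} and \cite[Remark 4]{RBB}. It can fail under very favorable conditions.

\begin{proposition}\label{prop:cycle}
For $J=\norm\cdot_1$ on $\R^4$ there are two invertible operators, and exact data from two channels with a common subgradient, for which \eqref{eq:original} with $\lambda=1$ cycles with period two.
\end{proposition}
\begin{proof}
For $y,z\in\R^2$ let
\[
K_1(y,z)=(y+B^Tz,\,z),\qquad K_2(y,z)=K_1(z,y),\qquad B=\begin{pmatrix}-2&0\\-3&3\end{pmatrix}.
\]
Take $\ub_1=(7,1,1,1)$ and $\ub_2=(1,1,7,1)$. They share the subgradient $(1,1,1,1)$, and $f_1=f_2=(2,4,1,1)$. The iterates are unique, and those of the second channel arise from those of the first by swapping $y$ and $z$. Using $K_1^*(y,z)=(y,By+z)$, one checks the optimality conditions for
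\begin{align*}
u_1^1&=(1,3,0,0), & p_1^1&=(1,1,-1,1), & \tfrac12(p_1^1+p_2^1)&=(0,1,0,1),\\
u_1^2&=(1,4,0,0), & p_1^2&=(1,1,-1,-1), & \tfrac12(p_1^2+p_2^2)&=(0,0,0,0).
\end{align*}
The averaged subgradient has returned to its initial value.
\end{proof}

The example carries over to one-dimensional TV on five pixels: let $K_i$ act on the four differences and also return the first pixel value.

Theorem \ref{thm:last} provides a remedy. In \eqref{eq:iteration}, let $W$ be the orthogonal projection onto $\{q:K_1^*q_1=\dots=K_M^*q_M\}$. Suppose that the data are exact and that a common subgradient can be written as $K_i^*\qb_i$ for every $i$. Then $W\qb=\qb$, and
\[
D(u^t)+\lambda\norm{Ku^t-f}^2\le\frac{C\norm\qb^2}{\lambda t}.
\]
In the example above, this modified iteration converges to $\ub$.

\section{Lower Bounds}\label{sec:lower}

All constants in this section are absolute.

\subsection{Test Images}

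Tile $\Omega$ with cells of side $\rho$, a power of two with $32\le\rho\le N$, and use coordinates $0\le x_1,x_2<\rho$ in each cell. Split the columns of each cell into consecutive groups of four, which gives $n/(4\rho)$ groups in total. On each group let a height function $h$ take one of the patterns
\[
(0,0,0,0),\qquad(1,0,0,0),\qquad(3,2,0,0).
\]
Divide each cell into the lower part $\{x_2<\rho/2+h(x_1)\}$ and the remaining upper part. Let $\theta$ be the indicator function of the union of the lower parts. Finally, make the pixels $(\rho-1,\rho/2-1)$ and $(\rho-1,\rho-1)$ regions of their own. Every cell now has four regions and a bounded number of junctions, at most $R_0$ together.

These regions are $\tau_0$-regular for an absolute $\tau_0$. To see this, apply Lemma \ref{lem:lipschitz} with $O=(0,2)\times(0,1)$. For $O'$ take the rectangle $(12,\rho-12)\times(6,\rho/2-6)$ or its vertical shift by $\rho/2$. The required chains of bounded length exist for the following reasons. The stencils contained in a rectangle cover all its pixels except the upper right one, which we removed. A tooth of the lower part is covered by the stencils based in its first column that lie in this part. Between the teeth, a pixel $x$ of the upper part in one of the first three columns of a group has $T(x)$ in the upper part, because $h$ is nonincreasing in the group. The stencils of the third column also cover the fourth.

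Given $R_0\le R\le n$, let $\rho$ be the smallest admissible side length with $R_0n/\rho^2\le R$. Then
\begin{equation}\label{eq:rho}
n/\rho^2\ge cR,\qquad n/\rho\ge c\sqrt{Rn}.
\end{equation}
In all images below, the gradients of the channels at each pixel are nonnegative multiples of one vector. The channels therefore have a common subgradient, and the images lie in $\mathcal C(R)$.

\subsection{Arbitrary and Channel-by-Channel Estimators}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a) and (b)]
We use Assouad's argument (cf.\ \cite{Tsy}). Let $\ub$ depend on independent fair bits, and suppose that flipping one bit moves the mean of the available data by $\sigma$ in the Euclidean norm. The two Gaussian laws then have total variation distance at most $1/2$. If a real quantity changes by $a$ under this flip, every estimate of it has mean absolute error at least $a/4$, and hence mean squared error at least $a^2/16$.

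First let one bit per group choose between $(0,0,0,0)$ and $(1,0,0,0)$, and set $\ub_i=a\theta$ for all $i$. Each bit changes one pixel, and the vertical difference below it, by $a$ in every channel. With $a=\sigma/\sqrt M$, summation over groups and channels gives
\[
\tfrac1M\E\,J(\hat u-\ub)\ge\frac{an}{16\rho}\ge c\sigma\sqrt{Rn/M}.
\]
If $\hat u_i$ sees only $f_i$, we may take $a=\sigma$. Applying the argument to the differences and to the pixel values proves (b).

Next, select one single-pixel region in each cell. Let $\ub_i$ be $0$ or $\sigma$ there, independently for all cells and channels, and zero elsewhere. This gives $\frac1M\E J(\hat u-\ub)\ge\sigma n/(4\rho^2)\ge c\sigma R$. The larger of the two bounds proves (a).
\end{proof}

\subsection{Vectorial Total Variation}

We show that a vectorial TV strong enough to remove the noise also flattens the teeth of a test image, for a suitable color.

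\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
If $\Phi=0$, then $u^\alpha=f$ and the claim is clear. Otherwise rescale $\Phi$ so that its maximum over the matrices with entries in $[-1,1]$ is $1$. Then $J_\Phi\le J$, and every subgradient of $\Phi$ has entrywise $\ell^1$ norm at most $1$. Write $e=u^\alpha-\ub$. The optimality condition $\xi-e\in\alpha\partial J_\Phi(u^\alpha)$ and \eqref{eq:crude} give
\begin{equation}\label{eq:weak}
\norm{\xi-e}_1\le2\alpha n,\qquad J(\xi-e)\le8\alpha n .
\end{equation}

Split a maximizing matrix into its two rows, and these into positive and negative parts. One of the four pieces has seminorm at least $1/4$. After exchanging the coordinates if necessary, there is thus a color $\chi\in[0,1]^M$ for which the seminorm $\phi(z)=\Phi(z\chi^T)$ on $\R^2$ satisfies $\phi(1,0)\ge1/4$.

Use the pattern $(3,2,0,0)$ in every group, and let $\theta'$ be obtained from $\theta$ by averaging along rows. The contribution of one group to $J_\Phi(\chi\theta')$ is $8\phi(0,1)$. Its contribution to $J_\Phi(\chi\theta)$ is
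\[
6\phi(0,1)+2\phi(1,1)+4\phi(1,0)\ge8\phi(0,1)+2\phi(1,0).
\]
Hence $J_\Phi(\chi\theta)-J_\Phi(\chi\theta')\ge\Delta:=n/(8\rho)$. Put $\psi=\chi(\theta-\theta')$. In each group, $\theta-\theta'$ is supported on three rows. In each of these it has sum zero, partial sums in $[0,1]$, and squared norm at most $1$. Summation by parts gives
\begin{equation}\label{eq:psi}
|\ip e\psi|\le J(e),\qquad\text{and also}\qquad\norm\psi^2\le6M\Delta .
\end{equation}

Let $\ub=a\chi\theta$ with $a>0$. Testing the optimality condition with $u^\alpha-a\psi=a\chi\theta'+e$, we find
\begin{equation}\label{eq:strong}
\ip{\xi-e}\psi\ge\frac\alpha a\big(J_\Phi(a\chi\theta+e)-J_\Phi(a\chi\theta'+e)\big)\ge\alpha\Big(\Delta-\frac{2J(e)}a\Big).
\end{equation}
Consider the event
\[
\min\{J(\xi),\norm\xi_1\}\ge c_0\sigma nM,\qquad\ip\xi\psi\le0 .
\]
For a small absolute $c_0$ it has probability at least $1/4$, by Chebyshev's inequality and the symmetry $\xi\mapsto-\xi$. We claim that on this event, for all $\alpha\ge0$,
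\begin{equation}\label{eq:claim}
J(e)\ge c\sigma M\Delta,\qquad\norm e^2\ge c\sigma^2M\Delta .
\end{equation}
If $J(e)\ge a\Delta/4$, this follows from \eqref{eq:crude} once we fix $a=\sigma M\sqrt n$. If $\alpha\le c_0\sigma M/16$, then \eqref{eq:weak} shows that $J(e)$ and $\norm e_1$ are at least $c_0\sigma nM/2$, which also implies \eqref{eq:claim}. In the remaining case, \eqref{eq:strong} gives $-\ip e\psi\ge\alpha\Delta/2\ge c\sigma M\Delta$, and \eqref{eq:claim} follows from \eqref{eq:psi}. Since $\Delta\ge c\sqrt{Rn}$ by \eqref{eq:rho}, the proof is complete.
\end{proof}

\section{Conclusions and Open Questions}\label{sec:conclusions}

For Gaussian denoising of regular cartoons, exchanging subgradients recovers the edges at the best possible rate, up to logarithms. Equal weights suffice when the edge directions agree, and rank weights remove this restriction. No vectorial TV with the least squares data term achieves this rate when there are many channels and few regions. Several questions remain.
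\begin{itemize}
\item Optimality is proved for the total variation of the error. For the squared error we prove the gain over the other methods, but we do not claim a minimax rate.
\item The lower bounds cover separate Bregman iterations and all models \eqref{eq:vtv}. They do not cover Bregman iterations for a general $J_\Phi$, nonlocal or nonconvex penalties, or the infimal convolution scheme of \cite{MBBS}.
\item Proposition \ref{prop:cycle} rules out a general convergence theorem for \eqref{eq:original} with different operators. It would be valuable to know for which undersampling operators the iteration still lets the channels pool their measurements.
\end{itemize}

\end{document}
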